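# A short proof of Pennanen's theorem on quadrature discretizations of multistage stochastic programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Pennanen proved that scenario trees built from weakly convergent quadratures satisfy the conditions on measures required by his epi-convergence theorem for multistage stochastic programs. The underlying time series is assumed to have independent uniform innovations, and transition maps that are measurable, almost surely continuous and measurably invertible in the innovation. We give a short self-contained proof under the same hypotheses. The quadrature nodes are sorted by their interleaved binary digits, and the unit interval is cut according to their weights. The resulting cells have exactly the scenario probabilities, and the associated step functions converge almost surely to the identity.

**Keywords** Stochastic programming · Scenario tree · Quadrature · Weak convergence · Morton order

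**Mathematics Subject Classification** 90C15 · 49M25 · 60B10

## 1 Introduction

Multistage stochastic programs describe decisions that are taken while uncertain data are gradually revealed. To compute with continuously distributed data one replaces them by a scenario tree, and it is then important to know whether finer trees recover the original problem.

We use the model of Rockafellar and Wets [13] in the notation of [11]. The data observed at stage $k=0,\dots,K$ form a point $\xi_k$ of a Borel set $\Xi_k\subset\mathbb R^{d_k}$, where $\Xi_0$ consists of a single point. Let $P$ be a probability measure on the Borel $\sigma$-field $\mathcal F$ of $\Xi=\Xi_0\times\dots\times\Xi_K$, and let $\mathcal F_k=\sigma(\xi_0,\dots,\xi_k)$. A policy $x=(x_0,\dots,x_K)\in L^\infty(\Xi,\mathcal F,P;\mathbb R^n)$ is *nonanticipative*, written $x\in\mathcal N(P)$, if it has a version in which each $x_k$ is $\mathcal F_k$-measurable. Given a convex normal integrand $f$, the problem is to

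$$
\underset{x\in\mathcal N(P)}{\text{minimize}}\quad E^Pf(x(\xi),\xi). \tag{$SP(P)$}
$$

Its discretizations $SP(P^\nu)$ use probability measures

$$
P^\nu=\sum_{i\in I(\nu)}p^{\nu,i}\delta_{\xi^{\nu,i}},
$$

with $I(\nu)$ finite and $p^{\nu,i}>0$.

Consistency results for such discretizations go back to Olsen [9]. Pennanen [10] derived epi-convergence from two assumptions, the first of which asks for partitions of $\Xi$ matched to the scenarios. The main result of [11], its Theorem 2, verifies this first assumption for trees generated by quadratures. Its proof, the only one known to us, rests on four lemmas. Two of them, adapted from Vainikko [15], choose a grid for each $\nu$ by a diagonal argument and subdivide its cells according to renormalized weights. The other two establish the regularity of the map from innovations to paths and transfer convergence in probability through that map. A final estimate controls the products of the renormalization factors.

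The aim of this paper is to prove the same theorem with one short lemma and an induction over the stages. The lemma uses a single ordering of the unit cube, which respects the dyadic grids of all scales at once. So no grid has to be chosen for a given $\nu$, no weight is renormalized, and there is no product to estimate. The convergence obtained is almost sure, so it passes through the transition maps without subsequence arguments. Beyond basic measure theory, we use only the portmanteau theorem.

The ideas in the lemma have earlier sources. It is a representation of Skorokhod type, and matching nested cells with nested intervals is the idea of Skorokhod's original proof [14]. See Bogachev and Kolesnikov [4] for a reduction of that theorem to the interval, and Berti, Pratelli and Rigo [2] for representations on a given probability space. The order defined by interleaving digits is known as the Morton order [8]. Sorting weighted points along the related Hilbert curve is used by Gerber and Chopin [5], as a device for proving weak convergence by Gerber, Chopin and Whiteley [6], and to define couplings by Li, Meng, Xu and Yu [7]. For processes, Pflug and Pichler [12] compose stagewise transport maps to bound the nested distance, and Beiglböck, Pflügl and Schrott [1] prove Skorokhod representations that respect filtrations. None of these results is invoked below. Our contribution is the direct proof of Pennanen's theorem, together with a somewhat sharper conclusion. As in [11], no rate of convergence is claimed.

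Section 2 states the conditions to be verified, and Sect. 3 describes the processes. The theorem is stated in Sect. 4, and Sect. 5 notes two consequences. The whole proof is in Sect. 6.

## 2 Conditions for epi-convergence

Let $\{\Xi^{\nu,i}\}_{i\in I(\nu)}$ be a Borel partition of $\Xi$ with $P(\Xi^{\nu,i})>0$ for all $i$. It defines the step functions

$$
s^\nu(\xi)=\xi^{\nu,i},\qquad \psi^\nu(\xi)=\frac{p^{\nu,i}}{P(\Xi^{\nu,i})}\qquad\text{for }\xi\in\Xi^{\nu,i}.
$$

Let $\mathcal N^\nu(P)$ consist of those $x\in L^\infty(\Xi,\mathcal F,P;\mathbb R^n)$ that have a version adapted to the filtration $((s^\nu)^{-1}(\mathcal F_k))_{k=0}^K$. The following is Assumption 1 of [11].

**Assumption 1** *The partitions can be chosen, one for each $\nu$, so that*

$$
\mathcal N^\nu(P)\subset\mathcal N(P), \tag{A1}
$$

$$
s^\nu(\xi)\to\xi\quad\text{in }P\text{-probability}, \tag{A2}
$$

$$
\|\psi^\nu-1\|_{L^\infty}\to0. \tag{A3}
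$$

The epi-convergence theorem of [10] combines this with a second assumption, which concerns integrability and the integrand $f$; see [11, Assumption 2 and Theorem 1]. That assumption is not part of the theorem proved here, and we do not use it.

## 3 Time series driven by uniform innovations

For $k=1,\dots,K$, let $U_k$ be the uniform distribution on $\Omega_k=(0,1)^{d_k}$, and put $U=U_1\times\dots\times U_K$. We consider processes generated by

$$
\xi_k=g_k(\xi_0,\dots,\xi_{k-1},\omega_k),\qquad k=1,\dots,K, \tag{1}
$$

where $(\omega_1,\dots,\omega_K)$ has law $U$ and the maps $g_k:\Xi_0\times\dots\times\Xi_{k-1}\times\Omega_k\to\Xi_k$ are Borel. Solving the recursion gives a Borel map $G:(\omega_1,\dots,\omega_K)\mapsto\xi$, and the law of the process is

$$
P=UG^{-1}. \tag{2}
$$

We write $P_k$ for the law of $(\xi_0,\dots,\xi_k)$. Examples, including conditionally Gaussian models, can be found in [11, Sect. 3].

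## 4 Discretization by quadratures

At each stage, choose probability measures on $\Omega_k$ of the form

$$
U_k^\nu=\sum_{j\in I_k(\nu)}p_k^{\nu,j}\delta_{\omega_k^{\nu,j}},
$$

with $I_k(\nu)$ finite and positive weights. The nodes need not be distinct. The scenario tree is

$$
P^\nu=(U_1^\nu\times\dots\times U_K^\nu)G^{-1}. \tag{3}
$$

Thus $I(\nu)=I_1(\nu)\times\dots\times I_K(\nu)$ and, for $i=(i_1,\dots,i_K)$,

$$
p^{\nu,i}=p_1^{\nu,i_1}\cdots p_K^{\nu,i_K},\qquad \xi^{\nu,i}=G(\omega_1^{\nu,i_1},\dots,\omega_K^{\nu,i_K}).
$$

**Theorem 1** *Define $P$ and $P^\nu$ by (2) and (3). Suppose that the following hold for $k=1,\dots,K$.*

1. *For every $\xi\in\Xi$, the map $g_k(\xi_0,\dots,\xi_{k-1},\cdot):\Omega_k\to\Xi_k$ is bijective.*
2. *Both $g_k$ and $(\xi_0,\dots,\xi_k)\mapsto g_k(\xi_0,\dots,\xi_{k-1},\cdot)^{-1}(\xi_k)$ are Borel maps.*
3. *The discontinuity points of $g_k$ form a $P_{k-1}\times U_k$-null set.*
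4. *$U_k^\nu$ converges weakly to $U_k$.*

*Then Assumption 1 holds. Moreover, the partitions can be chosen so that $\psi^\nu\equiv1$ for every $\nu$ and $s^\nu(\xi)\to\xi$ for $P$-almost every $\xi$.*

*Proof* The proof is given in Sect. 6.

The hypotheses and the first conclusion are exactly those of [11, Theorem 2]. The last sentence strengthens (A2) and (A3).

## 5 Applications

Assume conditions 1–4, and use the partitions of Theorem 1.

First, the density $\psi^\nu$ disappears from the embedding of $SP(P^\nu)$ used in [10, 11]. If a step function $x$ takes the value $x^i$ on $\Xi^{\nu,i}$, then

$$
\sum_{i\in I(\nu)}p^{\nu,i}f(x^i,\xi^{\nu,i})=E^Pf(x(\xi),s^\nu(\xi)).
$$

Second, $s^\nu$ has law $P^\nu$ under $P$. For a bounded Borel function $\varphi$ on $\Xi$ that is $P$-a.s. continuous, dominated convergence therefore gives

$$
E^{P^\nu}\varphi=E^P\varphi(s^\nu)\to E^P\varphi .
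$$

This recovers the convergence of expectations that is used in [11, Sect. 2] to check the second assumption mentioned above.

## 6 Proof of Theorem 1

We use the following part of the portmanteau theorem [3, Theorem 2.1]: if probability measures $U^\nu$ on a metric space converge weakly to $U$, then $U^\nu(A)\to U(A)$ for every Borel set $A$ whose boundary is $U$-null.

The lemma concerns a single stage, so the index $k$ is dropped from its notation.

**Lemma 1** *Let $U$ be the uniform distribution on $\Omega=(0,1)^d$, and let $U^\nu=\sum_jp^{\nu,j}\delta_{\omega^{\nu,j}}$ be finitely supported probability measures on $\Omega$ converging weakly to $U$. Then there are Borel partitions $\{\Omega^{\nu,j}\}_j$ of $\Omega$ with $U(\Omega^{\nu,j})=p^{\nu,j}$ such that the maps*

$$
t^\nu(\omega)=\omega^{\nu,j}\quad\text{for }\omega\in\Omega^{\nu,j}
$$

*satisfy $t^\nu(\omega)\to\omega$ for $U$-almost every $\omega$.*

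*Proof* Write the $l$th coordinate of $\omega$ in binary as $0.b_{l1}b_{l2}\dots$, using the expansion with infinitely many zeros, and interleave the digits:

$$
h(\omega)=0.\,b_{11}\dots b_{d1}\;b_{12}\dots b_{d2}\;\dots\in[0,1).
$$

This expansion also has infinitely many zeros, and its first $md$ digits are the first $m$ digits of the $d$ coordinates. So the preimages under $h$ of the $2^{md}$ half-open dyadic intervals of length $2^{-md}$ are the half-open dyadic cubes of side $2^{-m}$, intersected with $\Omega$.

For every dyadic rational $a\in[0,1]$, the set $\{h<a\}$ is therefore a finite union of cubes of total volume $a$. Hence $h$ is Borel and uniformly distributed under $U$, and the portmanteau theorem gives

$$
H^\nu(a):=U^\nu(h<a)\to a\qquad\text{for every dyadic }a\in[0,1]. \tag{4}
$$

List the nodes $\omega^{\nu,j}$ in nondecreasing order of $h$, breaking ties arbitrarily. In the same order, cut $[0,1)$ into consecutive intervals $J^{\nu,j}$ of lengths $p^{\nu,j}$, closed on the left and open on the right. Put $\Omega^{\nu,j}=h^{-1}(J^{\nu,j})$. Since $h$ is uniform, $U(\Omega^{\nu,j})=p^{\nu,j}$. The nodes with $h<a$ come first in the list, and their intervals fill $[0,H^\nu(a))$. Thus

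$$
h(t^\nu(\omega))<a\iff h(\omega)<H^\nu(a). \tag{5}
$$

For almost every $\omega$, the number $h(\omega)$ is not dyadic. Fix such an $\omega$ and an integer $m\ge1$, and let $\{a\le h<b\}$ be the cube of side $2^{-m}$ containing $\omega$. Then $a<h(\omega)<b$, so (4) gives $H^\nu(a)\le h(\omega)<H^\nu(b)$ for all large $\nu$. By (5), $t^\nu(\omega)$ then lies in the same cube. Since $m$ was arbitrary, $t^\nu(\omega)\to\omega$. $\square$

*Proof of Theorem 1* By conditions 1 and 2, the formula

$$
\omega_k(\xi)=g_k(\xi_0,\dots,\xi_{k-1},\cdot)^{-1}(\xi_k)
$$

defines $\omega_k$ as an $\mathcal F_k$-measurable random variable on $\Xi$, and (1) holds identically. The map $(\omega_1,\dots,\omega_K)$ is the inverse of $G$, so by (2) it has law $U$ under $P$.

By condition 4, Lemma 1 gives cells $\Omega_k^{\nu,j}$ and maps $t_k^\nu$ for each stage. Partition $\Xi$ into the Borel sets

$$
\Xi^{\nu,i}=\{\xi\mid\omega_k(\xi)\in\Omega_k^{\nu,i_k}\text{ for }k=1,\dots,K\},\qquad i\in I(\nu).
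$$

By independence, $P(\Xi^{\nu,i})=p_1^{\nu,i_1}\cdots p_K^{\nu,i_K}=p^{\nu,i}>0$. Hence $\psi^\nu\equiv1$, which gives (A3).

For this partition, $s^\nu=G(t_1^\nu(\omega_1),\dots,t_K^\nu(\omega_K))$. In components,

$$
s_0^\nu=\xi_0,\qquad s_k^\nu=g_k\big(s_0^\nu,\dots,s_{k-1}^\nu,t_k^\nu(\omega_k)\big). \tag{6}
$$

By induction on $k$, (6) shows that $s_k^\nu$ is $\mathcal F_k$-measurable. Therefore $(s^\nu)^{-1}(\mathcal F_k)=\sigma(s_0^\nu,\dots,s_k^\nu)\subset\mathcal F_k$, which gives (A1).

Finally, we show by induction that $s_k^\nu\to\xi_k$ almost surely. This is trivial for $k=0$. If it holds for all stages before $k$, then by Lemma 1 the argument of $g_k$ in (6) converges almost surely to $(\xi_0,\dots,\xi_{k-1},\omega_k)$. This vector has law $P_{k-1}\times U_k$, because $\xi_0,\dots,\xi_{k-1}$ are functions of $\omega_1,\dots,\omega_{k-1}$. By condition 3 it is almost surely a continuity point of $g_k$. Hence

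$$
s_k^\nu\to g_k(\xi_0,\dots,\xi_{k-1},\omega_k)=\xi_k\qquad P\text{-a.s.}
$$

So $s^\nu(\xi)\to\xi$ almost surely, and (A2) follows. $\square$
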